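# Exact Minimax Rates for the Transport Evaluation of Smooth Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we ask whether evaluating a generative model takes fewer samples than learning the data distribution. In dimension $d\ge3$, an $s$-Hölder density can be learned in the Wasserstein distance $W_1$ at rate $n^{-(s+1)/(2s+d)}$. The lower bound of Liang (2019) for estimating the distance itself misses this rate by a logarithmic factor, and for total variation a logarithmic gain is known to exist. We show that there is no such gain for $W_1$. For every $s\ge1$ and every fixed smooth model, evaluation has exactly the learning rate. For $0\le s<1$, any gain is smaller than every iterated logarithm. The same holds for Precision-Recall curves defined by Lipschitz classifiers. Our construction also gives the exact rate $n^{-2/d}$ for estimating $W_2^2$ between arbitrary distributions on the cube when $d\ge5$.

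## 1 Introduction

This work concerns the statistical cost of comparing a model $Q$ with a target distribution $P$ known through $n$ samples. Sajjadi et al. (2018) describe such a comparison by a Precision-Recall (PR) curve, and Simon et al. (2019) express this curve through the errors of optimal classifiers. The latter authors observe that the curve is trivial for mutually singular distributions, and they suggest optimal transport as a more flexible way to compare distributions. In terms of classifiers, this amounts to imposing a Lipschitz constraint.

Any such score can be estimated by learning $P$ and then comparing the estimate with $Q$. This seems wasteful, since the evaluator solves the whole generative modeling problem to obtain one number. We prove that for smooth densities no method has a better rate.

**Previous Work.** Sykes et al. (2025) give upper bounds for estimating PR curves, and Aiyer et al. (2026) study which scores can be evaluated from finite samples. For scores of $L^1$ type, evaluation is strictly easier than learning: the best estimator with $n$ samples performs like the plug-in estimator with $n\log n$ samples. This holds for discrete distributions (Valiant & Valiant, 2011; Jiao et al., 2018) and for smooth signals in white noise (Lepski et al., 1999; Han et al., 2020).

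The published lower bounds leave room for a similar gain in transport. For $W_1$ between $s$-Hölder densities, Liang (2019) places the minimax risk between
$$\frac{\log\log n}{\log n}\,n^{-\frac{s+1}{2s+d}}\qquad\text{and}\qquad n^{-\frac{s+1}{2s+d}}.$$
Without smoothness, Niles-Weed & Rigollet (2022) obtain a lower bound with $n\log n$ in place of $n$, and they ask for the gap to be closed. Plug-in rates for other transport costs are given by Chizat et al. (2020) and Manole & Niles-Weed (2024). The minimax lower bounds of the latter paper, and those of Kato & Wang (2026) in high dimension, also lose logarithms.

**Contributions and outline.** Section 2 collects standard facts. The rest is organized as follows.

- Section 3 states the rates. They close Liang's gap for all $s\ge1$ and $d\ge3$, even when the model is fixed and known, and they rule out a logarithmic gain for every $s\ge0$.
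- Sections 4 and 5 build a network in which a secret letter decides whether a demand can be routed. Observing a small constant fraction of the demand reveals almost nothing about the letter.
- Section 6 realizes this network as a smooth perturbation of the model's density.
- Section 7 treats the costs $|x-y|^p$ with $p>1$.

Several ingredients come from elsewhere. We use the secret sharing of Shamir (1979), composed recursively as in leakage-resilient circuits (Ananth et al., 2018). High-dimensional grids carrying many linear forms appear in lower bounds for monotonicity testing (Fischer et al., 2002). The transport density and the eikonal equation are classical in the theory of $W_1$ (Evans & Gangbo, 1999).

## 2 Notions from optimal transport and testing

Throughout, $\Omega=[0,1]^d$ with $d\ge3$, and $\langle\sigma,f\rangle=\int f\,d\sigma$. We denote by $\mathcal T_p=W_p^p$ the optimal transport cost for $|x-y|^p$. Recall that
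$$W_1(P,Q)=\sup_{\mathrm{Lip}(f)\le1}\langle P-Q,f\rangle .$$
Let $\mathcal H^s(M)$ be the set of distributions on $\Omega$ whose density has Hölder norm $\|\cdot\|_{C^s}$ at most $M$. For $s=0$ this is the supremum norm. We write $\log^{(S)}$ for the $S$-fold iterated logarithm, and
$$\psi_n=n^{-(s+1)/(2s+d)}.$$
We use four known results.

**(F1)** Some estimator $\hat P$ satisfies $\mathbb E\,W_1(\hat P,P)\le C\psi_n$ uniformly over $\mathcal H^s(M)$ (Liang, 2019; 2021; Niles-Weed & Berthet, 2022).

**(F2)** For $d\ge5$ and $p>1$, the empirical measures of any $P,Q$ on $\Omega$ satisfy $\mathbb E|\mathcal T_p(P_n,Q_n)-\mathcal T_p(P,Q)|\le Cn^{-\min(p,2)/d}$ (Manole & Niles-Weed, 2024).

**(F3)** Let $\sigma$ be a signed measure of mass zero on a finite preordered set. If $\langle\sigma,f\rangle\le0$ for every nondecreasing $f$, then the negative part of $\sigma$ can be transported onto its positive part by moves $z\to\tilde z$ with $\tilde z\preceq z$ (Strassen, 1965).

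**(F4)** Consider two priors on $P$ under which a functional is respectively at most $t$ and at least $t+\Delta$, with probability $1-o(1)$. Suppose the two mixture laws of the Poisson process of intensity $2nP$ are at total variation distance $o(1)$. Then, for large $n$, every estimator based on $n$ samples has worst-case expected error at least $\Delta/8$. This is the method of two fuzzy hypotheses (Tsybakov, 2009), since the process has at least $n$ points with probability $1-o(1)$.

## 3 Transport Precision-Recall curves and minimax rates

**Definition 1.** For $\Lambda>0$ and $\lambda>0$, the *Lipschitz precision* is
$$\alpha^\Lambda_\lambda(P,Q)=\min\big\{\lambda\langle P,1-f\rangle+\langle Q,f\rangle\ :\ f:\Omega\to[0,1],\ \mathrm{Lip}(f)\le\Lambda\big\}.$$
The corresponding *recall* is $\alpha^\Lambda_\lambda/\lambda$.

The two terms are the type I and type II errors of a randomized classifier $f$. As $\Lambda\to\infty$ one recovers the curve of Simon et al. (2019). For $\Lambda\le d^{-1/2}$ one has $\alpha_1^\Lambda=1-\Lambda W_1$.

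**Theorem 1.** *Let $d\ge3$, $s\ge0$ and $\Lambda>0$. Fix a model $Q$ whose density $q$ satisfies $\|q\|_{C^s}<M$ and is bounded away from zero on some cube. Let $\mathcal R_n$ be either of the risks*
$$\inf_{\hat W}\sup_{P\in\mathcal H^s(M)}\mathbb E\,|\hat W-W_1(P,Q)|,\qquad \inf_{\hat\alpha}\sup_{P\in\mathcal H^s(M)}\mathbb E\,\sup_{\lambda>0}\frac{|\hat\alpha_\lambda-\alpha^\Lambda_\lambda(P,Q)|}{1+\lambda},$$
*where the estimators know $Q$ and receive $n$ samples from $P$. Then, for large $n$:*

1. *if $s\ge1$, then $c\,\psi_n\le\mathcal R_n\le C\psi_n$;*
2. *if $0\le s<1$, then $c_S\,\psi_n/\log^{(S)}n\le\mathcal R_n\le C\psi_n$ for every fixed $S\ge1$.*

The positivity assumption is automatic when $s>0$. By the triangle inequality, the same rates hold when $Q\in\mathcal H^s(M)$ is also unknown and observed through $n$ samples.

**Theorem 2.** *Let $d\ge3$ and $p>1$. For each large $n$ there is a distribution $Q$ on $\Omega$ such that, even if $Q$ is known,*
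$$\inf_{\hat T}\sup_P\mathbb E\,|\hat T-\mathcal T_p(P,Q)|\ge c\,n^{-\min(p,2)/d},$$
*where $P$ ranges over all distributions on $\Omega$. By (F2), the empirical plug-in estimator is therefore minimax rate-optimal for $d\ge5$.*

The following sections prove both theorems.

## 4 Link with secret sharing

### Codes and modules

**Definition 2.** A *code* from an alphabet $F'$ to an alphabet $F$ is a set of words $(a;a_1,\dots,a_k)\in F'\times F^k$, with at least one word for each *secret* $a$. It has *agreement* $\vartheta$ if words with different secrets have at most $\vartheta k$ equal *shares* $a_i$.

We use three kinds of code.

- **Copy:** $F'\subseteq F$, $k=1$ and $a_1=a$. Here $\vartheta=0$.
- **Sharing:** $F$ is a field of size $k\ge4$ and $F'\subseteq F^2$. The shares of $a=(a',a'')$ are $a_i=r+a'i+a''i^2$ for $i\in F$, with one word for each $r\in F$. Here $\vartheta=2/k$. If $r$ is uniform, then each share is uniform.
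- **Hadamard:** $F=\mathbb F_2$, $F'$ is an $\mathbb F_2$-vector space, and $a_i=\langle a,i\rangle$ for $i\in F'$. Here $\vartheta=1/2$.

A *schedule* consists of alphabets $F_{j_0},\dots,F_{j_1}$ and, for $j_0<j\le j_1$, one such code from $F_j$ to $F_{j-1}$, with parameters $k_j,\vartheta_j$. We require $k_j$ and $|F_j|\ge2$ to be powers of two not exceeding $j^{1/10}$.

The first level $j_0$ is a large constant. Other constants may depend on $j_0$ and on the fixed data of the theorems, but not on $j$ or $n$.

A step is *binary* if it copies a two-letter alphabet onto itself. Put
$$A_j=2^{4d\lfloor\sqrt j\rfloor},\qquad L_j=2^{\lfloor j^{1/10}\rfloor},\qquad G_j=\begin{cases}2^{3\lfloor\sqrt j\rfloor}&\text{at binary steps,}\\2^{\lfloor j^{1/4}\rfloor}&\text{otherwise,}\end{cases}$$
$$N_j=\prod_{j_0<i\le j}A_i,\qquad V_j=\prod_{j_0<i\le j}G_i,\qquad R_j=N_j^{1/d},\qquad \gamma=\prod_{j_0<i\le j_1}(1-\vartheta_i)-\frac3{j_0}.$$
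Uniformly over schedules,
$$V_j\le R_j^{3/4},\quad\text{and }V_j\text{ grows faster than every exponential in }j.\tag{1}$$

**Definition 3.** A *module* of level $j$ has *terminals* indexed by $T_j=\{-2,\dots,L_j+2\}^{F_j}$. A module of level $j_0$, called a *leaf*, has nothing else.

For $j>j_0$, drop the index $j$ and write $F=F_{j-1}$ and $F'=F_j$. Consider the integer vectors $z=(z',z'')$ indexed by $\mathcal S=([k]\times F)\sqcup F'$, and the integer boxes
$$B=\{0,\dots,L^2-1\}^{[k]\times F}\times\{0,\dots,LG-1\}^{F'},\qquad B_t=B+\{-2tL,\dots,2tL\}^{\mathcal S}.$$
The *sites* of the module form the set $Z=B_5\cup\{(0,Gy):y\in T_j\}$. Terminal $y$ is attached to the site $(0,Gy)$.

Each codeword $\mathbf a=(a;a_1,\dots,a_k)$ defines a linear form
$$\ell_{\mathbf a}(z)=\sum_i z'_{i,a_i}+z''_a.$$
We write $z\preceq\tilde z$ if $\ell_{\mathbf a}(z)\le\ell_{\mathbf a}(\tilde z)$ for all codewords.

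For each $(i,z)\in[k]\times B$, the module has $A/(k|B|)$ *children* of level $j-1$. Terminal $y$ of such a child is attached to the site $z+y^{(i)}$, where $y^{(i)}$ places $y$ in the coordinates $\{i\}\times F$.

The number $k|B|$ is a power of two. Its binary logarithm is $6\lfloor\sqrt j\rfloor+O(j^{0.1})$ at binary steps and $O(j^{0.35})$ otherwise, so it divides $A_j$ when $j_0$ is large. A module thus has $A_j$ children, $N_j$ leaves and $2^{O(\sqrt j)}$ sites.

Each module of level $j$ carries a *type* in $F_j$. Given its type $a$, it draws a uniform codeword with secret $a$, and its children of index $i$ receive the type $a_i$. Different modules use independent randomness.

### Routing

The next lemma replaces the many demands of the children by one demand on the terminals, which depends only on the type.

**Lemma 1.** *There are deterministic signed measures $\mu^j_a$ on $T_j$, for $a\in F_j$, with $\mu_a^{j_0}=\delta_{e_a}-\delta_0$, such that:*

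1. *$\mu^j_a$ has mass zero and total variation at most $4|F_j|N_j/V_j$;*
2. *in a module of level $j>j_0$ and type $a$, whichever codeword is drawn, every nondecreasing $f$ on $Z$ satisfies*
$$\sum_{\text{children}}\langle\mu^{j-1}_{\text{type of the child}},f\rangle\le\langle\mu^j_a,f\rangle;$$
3. *for $b\ne a$, $\ \int V_j\,y_b\,d\mu^j_a(y)\le(1-\gamma)N_j$.*

*Proof.* We construct $\mu^j_a$ as a nonnegative combination of dipoles $\delta_{y^+}-\delta_{y^-}$, with $y^+\ge y^-$ coordinatewise and $y^+\ne y^-$, such that
$$V_j\int y\,d\mu^j_a(y)\le N_j(\nu_je_a+\varepsilon_j\mathbf 1)\quad\text{coordinatewise.}\tag{2}$$
At a leaf, $\nu=1$ and $\varepsilon=0$. Assume (2) holds at level $j-1$ with coefficients $\nu,\varepsilon$.

Let $f$ be nondecreasing. For a box $E$, put
$$\Delta_v(E)=\sum_{z\in E}\big(f(z+v)-f(z)\big),\qquad U(E)=\big(\Delta_{e_x}(E)\big)_{x\in\mathcal S}.$$
The vector $U(E)$ is nonnegative and increases with $E$. Let $v\in\{0,\dots,2L\}^{\mathcal S}$. Telescoping along a path of coordinate steps from $0$ to $v$ gives
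$$\langle v,U(B_{t-1})\rangle\le\Delta_v(B_t)\le\langle v,U(B_{t+1})\rangle\qquad(1\le t\le3).\tag{3}$$
In particular, two such vectors with $v\preceq\tilde v$ satisfy
$$\langle v,U(B_2)\rangle\le\Delta_v(B_3)\le\Delta_{\tilde v}(B_3)\le\langle\tilde v,U(B_4)\rangle.\tag{4}$$

Consider one dipole of a child of index $i$. Summed over $z\in B$, it contributes at most $\Delta_{(y^+-y^-)^{(i)}}(B_1)$. By (3) and (2), the left side of item 2 is therefore at most
$$\frac{N_j}{k|B|V_{j-1}}\Big\langle\nu\sum_ie_{i,a_i}+\varepsilon\sum_i\sum_{b\in F}e_{i,b}\,,\ U(B_2)\Big\rangle .$$
Let $\mathbf 1$ now denote the all-ones vector in the coordinates $F'$. Evaluating each linear form shows that
$$\sum_ie_{i,a_i}\preceq(1-\vartheta)k\,e_a+\vartheta k\,\mathbf 1,\qquad\sum_{b\in F}e_{i,b}\preceq\mathbf 1 .$$
By (4), the previous bound is at most
$$\frac{N_j}{|B|V_{j-1}}\sum_{b\in F'}v_b\,\Delta_{e_b}(B_4),\qquad v=(1-\vartheta)\nu\,e_a+(\varepsilon+\vartheta\nu)\mathbf 1.\tag{5}$$

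Put $H=LG+16L$. The sum $\Delta_{e_b}(B_4)$ telescopes along $|B_4|/H$ lines into terms $f(\bar z)-f(\underline z)$, where $\bar z-\underline z=He_b$. Define
$$y^+=\lceil\bar z''/G\rceil+\mathbf 1,\qquad y^-=\lfloor\underline z''/G\rfloor-\mathbf 1.$$
Both belong to $T_j$. On $B_5$ we have $|\ell_{\mathbf a}(z',0)|\le k(L^2+10L)\le G$. Hence $\bar z\preceq(0,Gy^+)$ and $(0,Gy^-)\preceq\underline z$.

Define $\mu^j_a$ by replacing each term $f(\bar z)-f(\underline z)$ of (5) with the dipole $\delta_{y^+}-\delta_{y^-}$. This measure depends only on $a$, and it satisfies item 2.

Since $G(y^+-y^-)\le He_b+4G\mathbf 1$,
$$V_j\int y\,d\mu^j_a\le N_j\frac{|B_4|}{|B|}\Big(v+\frac{4|F'|}{L}(\nu+\varepsilon)\mathbf 1\Big).$$
For $j_0$ large, $|B_4|/|B|\le(1+16/L)^{|\mathcal S|}\le1+j^{-2}$ and $4|F'|/L\le j^{-2}$. So (2) holds with the coefficients defined by
$$\nu_j=(1+j^{-2})(1-\vartheta)\nu,\qquad\nu_j+\varepsilon_j=(1+j^{-2})^2(\nu+\varepsilon).$$
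It follows that $\nu_j+\varepsilon_j\le1+3/j_0$ and $\varepsilon_j\le1-\gamma$, which proves item 3. Summing the coordinates of (2) bounds the total weight of the dipoles by $2|F_j|N_j/V_j$, which proves item 1. ∎

### Secrecy

Reveal each leaf independently with probability $\pi$, independently of the types. Call a leaf *exposed* if it is revealed. At a sharing step, a module is exposed if at least two of its children are. At any other step, it is exposed if at least one child is. Let $\pi_j$ be the probability that a module of level $j$ is exposed, and put $x_j=\log_2(1/\pi_j)$.

**Lemma 2.** *Given a set of revealed leaves that does not expose a module, the joint law of their types does not depend on the type of the module. Moreover, if $t$ of the steps $i+1,\dots,j$ are sharing steps, then*
$$x_j\ge2^t\,(x_i-4d\,j^{3/2}).\tag{6}$$

*Proof.* Given the codeword, the children are independent. By induction, each unexposed child contributes a fixed law. An unexposed module has at most one exposed child, and this happens only at a sharing step. That child's type is uniform whatever the secret, which proves the first claim.

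Next, $\pi_j\le(A_j\pi_{j-1})^2$ at sharing steps and $\pi_j\le A_j\pi_{j-1}$ otherwise. Iterating, and using $\log_2N_j\le4dj^{3/2}$, gives (6). ∎

**Lemma 3.** *For large $n$ there are schedules with $j_0$ fixed, $j_1=(\log\log n)^{O(1)}$, $\gamma\ge c$ and $\pi_{j_1}\le n^{-3}$, of each of the following kinds:*

- *(I) $\pi$ is a positive constant;*
- *(II) for a prescribed $S$, $\ \pi\ge1/\log^{(S)}n$, and $V_j\ge2^{-O(j)}R_j^{3/4}$ for all $j$.*

*In both cases $2^{O(j_1)}N_{j_1}=n^{o(1)}$.*

*Proof.* Let $m_t$ be the largest power of two not exceeding $t^3$, and put $t_*=\lceil\log_2(3\log_2n)\rceil$.

(I) Take $j_0=t_0^{30}$ and $j_1=t_*^{30}$. Use an alphabet of size $m_t$ for $t^{30}\le j<(t+1)^{30}$. Share at the steps $j=t^{30}$ and copy otherwise. Since $\sum_t1/m_t<\infty$, we have $\gamma\ge1/2$ for $t_0$ large. By (6),
$$2^{-t_*}x_{j_1}\ge2^{-t_0}x_{j_0}-\sum_{t\ge1}8d\,t^{45}2^{-t}.$$
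The right side is at least $1$ when $\pi$ is a small enough constant.

(II) Use binary steps except in $S+1$ short windows. The window with parameter $t$ starts at step $t^{30}$. It consists of a Hadamard step that raises the alphabet size to $m_t$, then $t$ sharing steps at that size, then a copy step that lowers it to two. For large $t$, the window multiplies $\prod(1-\vartheta_j)$ by at least $1/4$. By (6), if $x\ge t^{46}$ at some earlier level, then $x\ge2^t$ at the end of the window.

Choose $t_{S+1}=t_*$, then $t_{i-1}=\lceil46\log_2t_i\rceil$, and $\pi=2^{-t_1^{46}}$. Fix $j_0\ge6\cdot4^{S+1}$, and end the schedule with the last window. For large $n$, the windows are disjoint and lie above $j_0$. Then $\gamma\ge4^{-S-1}/2$ and $x_{j_1}\ge2^{t_*}$.

Since $t_1=O(\log^{(S+2)}n)$, we have $1/\pi\le\log^{(S)}n$. Only $O(j^{1/30})$ of the steps up to $j$ are not binary, which gives the bound on $V_j$. ∎

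## 5 Drawing the network

Put $w_j=2^{-j}R_j$. The ratio $w_j/w_{j-1}$ is a power of two, at least $8$ and at most $2^{O(\sqrt j)}$.

We draw each module of level $j$ as a graph inside a box. It consists of the drawings of its children and of its own edges, which are edges of the lattice $w_j\mathbb Z^d$ and are said to have level $j$. An edge is either *two-way* or a one-way *valve*.

At step $j$, call $\mathsf X,\mathsf Y,\mathsf Z$ the coordinates numbered $j,j+1,j+2$ modulo $d$. They are distinct because $d\ge3$. We maintain the following properties of a module of level $j-1$.

- Its terminals are points of $w_j\mathbb Z^d$ on a line parallel to $\mathsf X$, in the face of the box where $\mathsf Y$ is minimal.
- Each terminal is the end of one edge, perpendicular to that face.
- These terminal edges are at distance at least $w_{j-1}$ from the other faces. All other edges are at least that far from every face.

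A leaf is just a row of terminals on a face of a box, with no edges.

To draw a module of level $j$, place its children in a row, with gaps between $w_j$ and $2w_j$. Their terminals lie at lattice points of the $\mathsf X$-axis, and their boxes lie in $\{\mathsf Y\ge0\}$. Number the sites $1,\dots,|Z|$, and add the following lattice paths.

1. For each site $t$, draw a *bus* parallel to $\mathsf X$, at $\mathsf Y=-tw_{j+1}$ and $\mathsf Z=-w_j$.
2. From each terminal of each child, run in the direction $-\mathsf Y$ until above the bus of its site, then go down one edge.
3. For each pair of distinct sites $\tilde t\preceq t$, choose a new abscissa beyond the row. There, go up one edge from bus $t$, run parallel to $\mathsf Y$, and go down one edge to bus $\tilde t$. This last edge is a valve directed towards $\tilde t$.
4. From each bus whose site carries a terminal of the module, run in the direction $-\mathsf Z$, at a common abscissa. Stop at the first lattice plane at least $2w_j$ below the buses and the children. The endpoints are the new terminals.

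All edges other than the valves are two-way. The paths meet only as prescribed. Enlarge the bounding box by $w_j$ on every side except the one carrying the terminals. After a translation by a vector of $w_j\mathbb Z^d$, the three properties hold at level $j$.

We will use many independent copies of the top module, at mutual distances at least $w_{j_1}$. Let $N$ be their total number of leaves. The *joint level* $l$ of two edges or nodes is the level of the smallest module containing both. It is $j_1$ if they lie in different copies.

Fix two distinct letters $a,b\in F_{j_1}$. Under hypothesis $\mathrm H_a$ all top modules have type $a$, and under $\mathrm H_b$ they all have type $b$. In both cases define the *demand*
$$\sigma=\sum_{\text{leaves}}\big(\delta_{e_{\text{type}}}-\delta_0\big)-\sum_{\text{top modules}}\mu^{j_1}_a,\tag{7}$$
where each measure is placed on the drawn terminals. Only the atoms $\delta_{e_{\text{type}}}$ are random.

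**Lemma 4.** *The drawing has the following properties.*

1. *A module of level $j$ has $2^{O(j)}$ edges of level $j$. Its box, even after padding by $w_j$, has sides at most $2^{O(j)}R_j$ and volume at most $CN_j$.*
2. *Distinct nodes are at distance at least $w_l$. The midpoint of an edge of level $j$ is at distance at least $w_j/2+w_{l-1}$ from any node other than its endpoints. In each case $l$ is the joint level.*
3. *Under $\mathrm H_a$, $\sigma$ is the net inflow of a flow that respects the valves and carries at most $I_j=2^{O(j)}N_j/V_j$ on each edge of level $j$.*
4. *Under $\mathrm H_b$, there is a function $g$ on the nodes with $\langle\sigma,g\rangle\ge\gamma N$. It is constant along two-way edges and nonincreasing through valves. Its oscillation in a module of level $l$ is at most $2^{O(l)}V_l$, and $|g|\le2^{O(j_1)}V_{j_1}$.*

*Proof.* 1. Let $\Pi_j^{i}$ be the product of the $A_t$ with $j_0<t\le j$ and $t\equiv i\pmod d$. Since $A_t$ is nondecreasing, these $d$ products are within a factor $A_j$ of each other, and hence of $R_j$.

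Step $j$ multiplies one side of the box by $A_j$ and adds at most $2^{O(\sqrt j)}w_j$ to each side. The ratio of side $i$ to $\Pi^i_j$ thus increases by at most $2^{-j+O(\sqrt j)}$, which is summable. This bounds the sides and the volume. There are $2^{O(\sqrt j)}$ paths, each with at most $2^{O(\sqrt j)}R_j/w_j$ edges.

2. Consider the smallest module containing both objects. If both belong to its lattice, they are at least $w_l$ apart. A node that does not belong to a given child is at distance at least $w_l$ from that child's box. The remaining case is a midpoint of level $l$ and a nonterminal node of a child. Their $\mathsf Y$-coordinates differ by at least $w_l/2+w_{l-1}$. Objects in different copies are at least $w_{j_1}$ apart.

3. Apply (F3) and item 2 of Lemma 1 in each module. Send each move through its valve, and use the two-way edges to reach the terminals. The resulting flow has net inflow $\sum_{\text{children}}\mu^{j-1}-\mu^j$, and its size is bounded by item 1 of Lemma 1. Summed over all modules, the inflows telescope to $\sigma$.

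4. In a leaf of type $c$, put $g(y)=y_c$. In a module of level $j$ with codeword $\mathbf a$, put $g=V_{j-1}\ell_{\mathbf a}(z)$ on the bus of site $z$ and on its two-way paths. Add the constant $V_{j-1}\ell_{\mathbf a}(z)$ to the function of each child of index $(i,z)$.

These definitions agree at the children's terminals, because a module of level $j$ and type $c$ has $g(y)=V_jy_c$ on its own terminals. The monotonicity follows from the definition of $\preceq$. Step $j$ increases the supremum norm by $O(L_jV_j)$, which gives the bounds on $g$. Each leaf contributes $1$ to $\langle\sigma,g\rangle$, and by item 3 of Lemma 1 the top modules subtract at most $(1-\gamma)N$. ∎

## 6 From networks to smooth densities

We now replace each edge by a tube that carries a background transport running *across* it. An additional current *along* the tube then has only a quadratic cost, as in an electrical conductor. Smoothness limits the conductivity, and $s\ge1$ is what makes the total dissipation small for schedule (I).

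Put $r_j=\delta w_{j-1}$, where $\delta>0$ is a small constant depending only on $d$.

**Lemma 5.** *Each edge $e$ of level $j$ can be replaced by a smooth simple arc $\Gamma_e$, of length $O(w_j)$ and with the same endpoints and midpoint, so that the following holds. Call the $40r_j$-neighborhood of $\Gamma_e$ its tube.*

1. *Let $e\ne e'$ have joint level $l$. If a point of one tube is within $40r_l$ of a point of the other, then $e,e'$ share an endpoint and both points are within $Cr_l$ of it, where $C$ does not depend on $\delta$. In particular, each point lies in at most $2d$ tubes.*
2. *There is a smooth function $f_0$ on the union of the tubes that vanishes on the arcs and satisfies $|\nabla f_0|=1$. On a tube of level $j$, its derivatives of order $m\ge1$ are $O_m(w_j^{1-m})$. It is affine within $r_j$ of the endpoints. Within $100r_j$ of the midpoint, the arc is straight and $f_0$ is affine.*

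*Proof.* See Appendix A. ∎

In the rest of this section we use schedule (I) if $s\ge1$ and schedule (II) otherwise. Put $\bar s=\min(s,1)$. By (1) and Lemma 3,
$$\sum_j2^{O(j)}R_j^{1-\bar s}\,V_j^{-2}\le C.\tag{8}$$

Let $\varphi_j$ be a smooth radial probability density supported in the ball of radius $r_j$, obtained by scaling a fixed one. Let $\tilde\sigma$ be the demand (7), with the leaf atoms convolved with $\varphi_{j_0+1}$ and the top measures convolved with $\varphi_{j_1}$.

For an edge $e$ of level $j$, take a smooth cutoff $0\le\chi_e\le1$ whose derivatives of order $m$ are $O_m(r_j^{-m})$. It equals $1$ within $10r_j$ of $\Gamma_e$ and vanishes beyond $11r_j$.

If $e$ is a valve, we also cut an oblique gap. Near the midpoint, let $\tau$ be the coordinate along the arc, oriented from tail to head, and let $t=f_0$. These are orthonormal coordinates centered at the midpoint. Multiply $\chi_e$ there by a cutoff that vanishes for $|\tau+t|\le r_j$ and equals $1$ for $|\tau+t|\ge2r_j$.

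For a constant $\theta\in(0,1]$, define
$$D=\sum_er_{\text{level}(e)}^{1+\bar s}\,\chi_e,\qquad\rho=-\operatorname{div}(D\nabla f_0)+\theta\tilde\sigma .$$
The function $D$ is deterministic, and $\int\rho=0$.

**Lemma 6.** *There are constants $\kappa,C>0$, independent of $\theta$, such that:*

1. *$\|h^s\rho(\cdot/h)\|_{C^s}\le C$ whenever $0<h\le\min(1,1/r_{j_1})$;*
2. *under $\mathrm H_a$, every $1$-Lipschitz $f$ satisfies $\int f\rho\le\int D+C\theta^2N$;*
3. *under $\mathrm H_b$, some $1$-Lipschitz $f$ with $|f|\le Cr_{j_1}$ satisfies $\int f\rho\ge\int D+\theta\kappa\gamma N$.*

*Proof.* 1. The contribution of an edge of level $j$ to $\rho$ has derivatives of order $m$ bounded by $C_mr_j^{\bar s-m}$. These contributions have bounded overlap, and $r_j\ge c$. The bumps in $\tilde\sigma$ have disjoint supports and bounded derivatives of every order. For the top bumps this holds because their height is at most $2^{O(j_1)}/V_{j_1}$.

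Thus $|\rho|\le Cr_{j_1}^{\bar s}$. If $s\ge1$, all derivatives of positive order are bounded. If $0<s<1$, the $s$-Hölder seminorm is bounded, since this is true of each term and only boundedly many terms are nonzero at any two given points. Rescaling gives the claim.

2. Take the flow of Lemma 4 and let it run along the arcs. In a valve of level $j$, with $r=r_j$, replace the central part of the arc by the polygonal path
$$(\tau,t):\quad(-5r,0)\to(0,-5r)\to(0,5r)\to(5r,0).$$
Convolve the current on each edge of level $j$ with $\varphi_j$.

At a terminal where edges of levels $j-1$ and $j$ meet, this leaves a divergence $I(\varphi_j-\varphi_{j-1})$ with $|I|\le I_j$. Cancel it with a radial field, which is supported in the ball of radius $r_j$ and bounded by $CI_jr_{j-1}^{1-d}$. Count this field as part of the edge of level $j$.

We obtain a vector field $J$ with $-\operatorname{div}J=\tilde\sigma$. Write $J=J'+J''$, where $J'$ comes from the middle segments of the polygonal paths. The field $J'$ is a nonnegative multiple of $\nabla f_0$, because the flow respects the valves.

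The contribution of an edge of level $j$ to $J''$ is supported where $D\ge r_j^{1+\bar s}$. It has magnitude at most $2^{O(j)}I_jR_j^{1-d}$, on a set of volume at most $CR_j^d$. There are $2^{O(j)}N/N_j$ such edges. Bounded overlap and (8) give
$$\int\frac{|J''|^2}{D}\le N\sum_j2^{O(j)}\frac{I_j^2R_j^{2-2d}}{R_j^{1+\bar s}}=N\sum_j2^{O(j)}\frac{R_j^{1-\bar s}}{V_j^2}\le CN.$$
Since $|\nabla f_0|=1$, we have pointwise, with $0/0=0$,
$$|D\nabla f_0+\theta J|\le D+\theta\,\nabla f_0\cdot J+\frac{\theta^2|J''|^2}{2D}.$$
Moreover $\int\nabla f_0\cdot J=\int f_0\tilde\sigma=0$, because $f_0$ is affine on each bump and vanishes at its center. Hence every $1$-Lipschitz $f$ satisfies
$$\int f\rho=\int\nabla f\cdot(D\nabla f_0+\theta J)\le\int D+C\theta^2N .$$

3. Extend the function $g$ of Lemma 4 to a locally constant function on $\operatorname{supp}D$. In a valve, each side of the gap takes the value of its endpoint. Lemma 5 makes this consistent.

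Since $V_l\le R_l^{3/4}$ and $r_l\ge2^{-O(l)}R_l$, (1) provides a constant $\kappa>0$ such that
$$\kappa|g(x)-g(x')|\le r_l/12\tag{9}$$
whenever $x\in\operatorname{supp}\chi_e$, $x'\in\operatorname{supp}\chi_{e'}$, and $e,e'$ have joint level $l$. We claim that $f=f_0+\kappa g$ is $1$-Lipschitz on $\operatorname{supp}D$.

First, $f_0$ is $1$-Lipschitz there. Let $r$ be the larger of the radii attached to $e$ and $e'$. Both $|f_0(x)|$ and $|f_0(x')|$ are at most $11r$, which settles the case $|x-x'|\ge22r$. Otherwise the segment $[x,x']$ lies in a tube, where $|\nabla f_0|=1$.

It remains to treat pairs with $g(x)\ne g(x')$. If $|x-x'|\ge23r_l$, then (9) and $|f_0(x)-f_0(x')|\le22r_l$ suffice. Otherwise, by Lemma 5, the points lie on opposite sides of the gap of a single valve of level $l$.

Say $x$ is on the head side, and let $\tau,t$ be the coordinates of $x-x'$, so that $\tau+t\ge2r_l$. Since $g(x)\le g(x')$,
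$$f(x)-f(x')\le t\le|x-x'|.$$
For the reverse inequality, by (9) it is enough to show that $|x-x'|+t\ge r_l/12$. If $t\ge0$, this follows from $|x-x'|\ge\sqrt2\,r_l$. If $t<0$, then $\tau\ge2r_l$ and
$$|x-x'|-|t|\ge\frac{\tau^2}{2|x-x'|}\ge\frac{4r_l^2}{46r_l}\ge\frac{r_l}{12}.$$
This proves the claim.

Extend $f$ to $\mathbb R^d$ with the same Lipschitz constant and supremum norm. On $\{D>0\}$ we have $\nabla f=\nabla f_0$. Therefore
$$\int f\rho=\int D+\theta\kappa\langle\sigma,g\rangle\ge\int D+\theta\kappa\gamma N.\qquad∎$$

**Proof of Theorem 1.** The upper bounds follow from (F1). Indeed, replacing $P$ by $\hat P$ changes $W_1(P,Q)$ by at most $W_1(\hat P,P)$, and it changes $\alpha^\Lambda_\lambda$ by at most $\lambda\Lambda W_1(\hat P,P)$.

For the lower bounds, fix $\theta$ with $C\theta\le\kappa\gamma/2$, where $C$ is the constant of Lemma 6. With $\pi$ from Lemma 3 and a small constant $c_0$, put
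$$h=c_0(\pi^2/n)^{1/(2s+d)}.$$
A top module has diameter $n^{o(1)}=o(1/h)$. By Lemma 4, we can arrange copies with $N\asymp h^{-d}$ leaves so that, after scaling by $h$, they lie inside a cube where $q\ge q_0>0$.

Let $P$ have density
$$q(x)+\omega h^s\rho(x/h).$$
If $\omega>0$ is a small constant, then $P\in\mathcal H^s(M)$ by Lemma 6. Its density is at least $q_0/2$ on that cube, with or without the random bumps.

*Separation.* By Lemma 6, the values of $W_1(P,Q)$ under $\mathrm H_a$ and $\mathrm H_b$ lie on the two sides of a deterministic interval of length
$$\Delta=\tfrac12\,\omega\theta\kappa\gamma\,Nh^{s+d+1}\ge c\,h^{s+1}\ge c\,\pi\psi_n .$$
The values of $1-\alpha_1^\Lambda$ are separated by $\Lambda\Delta$. Indeed, this quantity is always at most $\Lambda W_1$. Under $\mathrm H_b$, the classifier $\frac12+\Lambda hf(\cdot/h)$ is admissible for large $n$, because $hr_{j_1}\to0$.

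*Indistinguishability.* Observe the Poisson process of intensity $2nP$. To each leaf associate the union of the possible supports of its random bump. These regions are disjoint, and the intensity outside them is deterministic. In each region, the law of the process depends only on the type of that leaf.

The Kullback–Leibler divergence of this law from the law without the bump is at most $\int(\text{bump intensity})^2/(\text{background intensity})\le Cnh^{2s+d}$. By Pinsker's inequality, the $|F_{j_0}|$ possible laws have a common component of mass at least
$$1-C\sqrt{nh^{2s+d}}\ge1-\pi,$$
provided $c_0$ is small.

The process can therefore be simulated from the experiment that reveals each leaf independently with probability $\pi$. There are at most $n^2$ top modules. By Lemmas 2 and 3, the two mixture laws are at total variation distance at most $n^2\pi_{j_1}\le1/n$.

Now (F4) gives $\mathcal R_n\ge c\,\pi\psi_n$. Schedule (I) yields item 1, and schedule (II) yields item 2. ∎

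## 7 Other transport costs

**Proof of Theorem 2.** We use schedule (I), with $N\asymp n$ and $N\ge2n/\pi$.

*The case $1<p\le2$.* Write $\sigma=\sigma_+-\sigma_-$, where both measures are nonnegative with mass $O(N)$, and $\sigma_-$ is deterministic. Start from $\bar P=\sigma_+$ and $\bar Q=\sigma_-$. For each allowed orientation of each edge of level $j$, add mass $I_j$ to $\bar P$ at the tail and mass $I_j$ to $\bar Q$ at the midpoint.

The measure $\bar Q$ is deterministic. By (1), the common total mass lies between $N$ and
$$CN+N\sum_j2^{O(j)}/V_j\le CN.$$
Let $K$ be the sum of $I_j(w_j/2)^p$ over the oriented edges.

Under $\mathrm H_a$, use the flow of Lemma 4. From each midpoint, send the amount of flow to the head and the remainder to the tail. Leave $\sigma_-$ in place. This couples $\bar Q$ with $\bar P$ at cost $K$.

Under $\mathrm H_b$, define $\phi(x)=(w_j/2)^p-\kappa g(\text{tail})$ at midpoints and $\phi=-\kappa g$ at nodes. For a small constant $\kappa$, we have
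$$\phi(x)+\kappa g(y)\le|x-y|^p\qquad\text{for all }x\in\operatorname{supp}\bar Q\text{ and all nodes }y.$$
If $y$ is an endpoint of the edge of $x$, this follows from the monotonicity of $g$. If $y=x$, it is trivial. In every other case, item 2 of Lemma 4 gives an excess cost of at least $2^{-O(l)}R_l^p$, which dominates $\kappa2^{O(l)}V_l$ by (1). Integrating against any coupling gives a cost of at least
$$K+\kappa\langle\sigma,g\rangle\ge K+\kappa\gamma N.$$

Normalize the masses, and scale by $h\asymp N^{-1/d}$ so that the drawing fits in $\Omega$. The two hypotheses are then separated by $ch^p$.

The Poisson process is a superposition of a process with deterministic intensity and of the points drawn from the random atoms. Each random atom produces a point with probability at most $2n/N\le\pi$, independently of the types. Lemmas 2 and 3 and (F4) give the bound $cn^{-p/d}$.

*The case $p>2$.* Put $v=e_1/2$. Choose an invertible matrix $E$ such that the nonnegative convex function
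$$\Phi(\xi)=|v+E\xi|^p-|v|^p-p|v|^{p-2}\langle v,E\xi\rangle$$
equals $|\xi|^2+O(|\xi|^3)$ near zero. Take the construction for the quadratic cost inside a small cube. Push $Q$ forward by $x\mapsto x_0+Ex$ and $P$ by $y\mapsto x_0+v+Ey$, with $x_0$ chosen so that both images lie in $\Omega$. The new value of $\mathcal T_p$ is the transport cost for $\Phi(y-x)$ plus a fixed affine function of the mean of $P$.

By Lemma 2, the type of a single leaf has the same law under both hypotheses. The affine term therefore has the same expectation under both. The top modules are independent, so its standard deviation is at most $hn^{-1/2+o(1)}=o(h^2)$.

The coupling above moves mass by at most $hn^{o(1)}$, so replacing $|\xi|^2$ by $\Phi(\xi)$ changes its cost by $o(h^2)$. The rescaled dual functions are bounded by $h^2n^{o(1)}$. We have $\Phi(\xi)\ge|\xi|^2-Ch^{2.7}$ for $|\xi|\le h^{0.9}$, and $\Phi(\xi)\ge h^{1.8}/2$ otherwise, by convexity. Hence the dual inequality holds up to $o(h^2)$.

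A separation of $ch^2$ thus remains with probability $1-o(1)$, and (F4) concludes the proof. ∎

## 8 Discussion and future work

We have shown that, for densities with at least one derivative, evaluating a known model in $W_1$ has the same minimax rate as learning the target. The same is true of Lipschitz Precision-Recall curves.

**Discussion.** Total variation is an integral of a pointwise function of the densities, and its logarithmic gain comes from approximating that function by polynomials. A transport score couples distant locations. Our construction uses this coupling to make the score depend on a secret spread over many cells, at the price of only a constant factor in signal, volume and smoothness. The constants obtained are extremely small, so the results do not exclude useful bias corrections at practical sample sizes.

**Perspectives.** For $s<1$ we have not determined the exact order, and a gain smaller than every iterated logarithm remains possible. Condition (8) shows where our argument changes at $s=1$, but we do not know whether the true rate changes there. The drawing needs three dimensions, so the planar case is not covered. Finally, Theorem 2 concerns the cost $W_p^p$ and does not give the exact rate for its $p$-th root.

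## A Proof of Lemma 5

*Arcs.* If an edge with endpoint $y$ is perpendicular to $e_1$, keep it straight and put $f_0(x)=x_1-y_1$ on its tube.

For edges parallel to $e_1$, let $u=(e_2+e_3)/\sqrt2$. Fix a smooth simple S-shaped arc from $0$ to $e_1$ in the plane spanned by $u$ and $e_1$, with these properties:

- it is symmetric about $e_1/2$, has nondecreasing height $x_1$, and stays within $1/10$ of the segment $[0,e_1]$;
- it begins and ends with straight pieces in the direction $u$, and only the initial piece has height zero;
- it passes through $e_1/2$ along a straight piece in the direction $-u$.

Use translates of this arc, scaled by $w_j$. Prolong the arc slightly at both ends, and let $f_0(x)$ be the signed distance to it of the projection of $x$ on its plane. For small $\delta$, this function is smooth on the tube, has unit gradient and satisfies the derivative bounds. The tangent is $u$ at both ends, so the sign can be chosen to give $f_0(x)=x_1-y_1$ near both endpoints $y$.

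*Edges without a common endpoint.* We check that their arcs are at distance at least $w_{l-1}/2$.

If both edges have level $l$, the arcs are at least $0.8w_l$ apart. If they lie in different children or copies, the arcs lie in boxes at least $w_l$ apart.

Suppose that one edge has level $l$ and the other lies in a child. The first arc lies in $\{\mathsf Y\le0\}$. The second lies in $\{\mathsf Y\ge0.9w_{l-1}\}$, unless it comes from a terminal edge. In that case it is within $1.1w_{l-1}$ of the terminal, whereas the first arc is at least $0.9w_l$ from that terminal.

*Edges with a common endpoint $y$.* Both edges have length at least $w_{l-1}$. A straight arc lies on a ray from $y$ in a direction $\pm e_i$, with $i\ge2$. An upward S-shaped arc lies in a closed cone with vertex $y$, contained in the upper half of the $(u,e_1)$-plane and not containing $-u$. A downward one lies in the opposite cone.

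These finitely many cones meet only at $y$ and do not depend on the scale. Hence points of the two tubes within $40r_l$ of each other lie within $Cr_l$ of $y$. For small $\delta$, both definitions of $f_0$ equal $x_1-y_1$ there. So $f_0$ is well defined on the union of the tubes, and both items follow. ∎
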